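\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newcommand{\1}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pr}{\operatorname{pr}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the small-effect comparison between\\ tilted and conventional sensitivity analyses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{fog25} proposed a tilted sensitivity analysis for matched observational studies. For small treatment effects and linear or trimmed $m$-statistics, he gave conditions deciding whether it or the conventional analysis has the larger design sensitivity. We give a short proof of all four parts of that theorem. The original proof expands an implicitly defined worst-case expectation one order at a time. We instead hold the signs of the scores at their values under no effect, which makes the defining equation linear up to a remainder, and solve it. This gives one exact identity, from which every case follows by dominated convergence. The Gaussian case reduces to Jensen's inequality, one integration by parts and the fact that $\pi>3$. For outer trimming with an odd number of controls, the second-order expansion previously rested on assumed limits; we prove it for every bounded continuous error density.
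\end{abstract}

\section{Introduction}

Matching makes treated and control individuals comparable on recorded covariates, but offers no protection against a covariate that went unrecorded. The model of \citet{ros87} lets such a covariate change the odds of treatment within a matched set by a factor of at most $\Gamma$, and a sensitivity analysis reports how large $\Gamma$ must be before a finding is overturned. With several controls per set, the conventional analysis centers each set's contribution at its worst-case expectation, computed by the separable algorithm of \citet{gas00}. Competing analyses are ranked by design sensitivity \citep{ros04}, the amount of bias a true effect can withstand in large samples. Because the worst-case expectation has no closed form, such rankings have mostly been obtained by simulation \citep{ros13}.

\citet{fog25}, building on \citet{fog23}, replaced this centering by an explicit tilt of the scores. His principal comparison, Theorem 4 of that paper, shows how skewness, trimming and the parity of the number of controls determine which analysis is better when the effect is small. The proof takes seven propositions, three lemmas and two corollaries, followed by a long Gaussian calculation. It approximates the worst-case expectation by fixed-point iteration, inserts the first-order approximation back into the defining equation, and expands absolute values of the resulting random quadratics. We know of no other proof.

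This paper replaces the nested expansions by an exact identity. After stating the theorem in \S\ref{sec:background}, we present the identity in \S\ref{sec:identity} and read off its first- and second-order terms in \S\ref{sec:coef}. In \S\ref{sec:valid} we add a brief proof that the tilted test is asymptotically valid, which is Theorem 1 of \citet{fog25}. In \S\ref{sec:discussion} we separate the new steps from the inherited ones. The appendix contains complete proofs, and no result of \citet{fog25} is assumed.

\section{Background and review}\label{sec:background}

\subsection{The conventional and tilted analyses}\label{sec:two}

Consider one of $I$ independent matched sets. It has one treated individual and $J$ controls; put $n=J+1$. Individual $j$ has a score $q_j$, centered so that $\sum_j q_j=0$, and the set contributes the score $T$ of its treated member to the test statistic. Under the sharp null of no effect the scores are fixed. The sensitivity model states that individual $j$ is the treated one with probability $g_j/\sum_\ell g_\ell$, for some unknown $g\in[1,\Gamma]^n$. Let
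\[
\kappa_\Gamma=\frac{\Gamma-1}{\Gamma+1},\qquad
\mu_\Gamma=\max_{g\in[1,\Gamma]^n}\frac{\sum_j g_jq_j}{\sum_j g_j}.
\]
The conventional analysis sums $T-\mu_\Gamma$ over the matched sets, and the tilted analysis sums $T-\kappa_\Gamma|T|$. Each divides its sum by the standard deviation at a $g$ maximizing the expectation, and rejects when the ratio exceeds a normal quantile.

\subsection{Generative model and design sensitivity}

Suppose there is an effect $\tau>0$ and no hidden bias, and label the treated individual $1$. Up to a matched-set effect, which cancels from the scores, the responses are $Y_j=\epsilon_j+\tau\1\{j=1\}$ with $\epsilon_1,\dots,\epsilon_n$ independent draws from $F_\epsilon$. An $m$-statistic has scores $q_j=\sum_\ell\psi(Y_j-Y_\ell)$. We take $\psi$ to be $\psi_{lin}(y)=y$ or
\[
\psi_{\iota,h}(y)=\frac{h}{h-\iota}\,\sgn(y)\max\{0,\min(|y|,h)-\iota\}\qquad(0\le\iota<h<\infty),
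\]
with $\sgn(0)=0$. Let $\theta=E(q_1)$ and $\eta=E|q_1|$. By the law of large numbers, the power of either analysis tends to one when its summand has positive mean and to zero when the mean is negative. The design sensitivities are the values of $\Gamma$ at which this change occurs: $\tilde\Gamma_{tilt}$ solves $\kappa_\Gamma\eta=\theta$, and $\tilde\Gamma_{conv}$ solves $E(\mu_\Gamma)=\theta$, being infinite if there is no solution. The following reduction, due to \citet[Propositions 1 and 3]{fog25}, is proved in the appendix.

\begin{lemma}\label{lem:reduce}
Suppose $0<\theta<\eta$ and put $\kappa=\theta/\eta$. The equation
\begin{equation}\label{eq:fixed}
M=\frac1n\sum_{j=1}^n|q_j-\kappa M|
\end{equation}
has a unique solution, and $\tilde\Gamma_{tilt}-\tilde\Gamma_{conv}$ has the same sign as $\Delta(\tau):=E(M)-\eta$.
\end{lemma}

\subsection{The comparison theorem}

Let $Q_j=\sum_\ell\psi(\epsilon_j-\epsilon_\ell)$ be the score at $\tau=0$, and let $S_j=\sgn(Q_j)$. Write $\psi'$ for the derivative of $\psi$, set to zero at its kinks; it is even, bounded and nonnegative. The derivatives of the scores at $\tau=0$ are almost surely
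\[
D_1=\sum_{\ell=2}^n\psi'(\epsilon_1-\epsilon_\ell),\qquad D_j=-\psi'(\epsilon_1-\epsilon_j)\quad(j\ge2).
\]
Define
\[
\bar A=\frac1n\sum_j|Q_j|,\quad \bar S=\frac1n\sum_jS_j,\quad a=E(\bar A)=E|Q_1|,\quad \beta=\frac{E(D_1)}{a},\quad d=E(D_1S_1).
\]
The skewness functional of \citet{fog25} is $K=\{B(F_\epsilon)-B(F_{-\epsilon})\}/2$. Here $F_{-\epsilon}$ is the law of $-\epsilon_1$ and
\begin{equation}\label{eq:B}
B(G)=\frac{\partial}{\partial\tau}\Bigl\{\frac1n\sum_jE|q_j-\tau\beta\bar A|-E|q_1|\Bigr\}\Big|_{\tau=0^+},
\end{equation}
with all quantities computed for errors drawn from $G$.

\begin{assumption}\label{as:reg}
$J\ge2$, $F_\epsilon$ has a density $p$, and one of the following cases holds.
\begin{itemize}
\item[(i)] $\psi=\psi_{lin}$, $p$ is bounded and continuous, and $E(\epsilon_1^2)<\infty$.
\item[(ii)] $\psi=\psi_{\iota,h}$ with $\iota>0$, and $p>0$ on an open interval longer than $\iota$.
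\item[(iii)] $\psi=\psi_{0,h}$, $J$ is even, and $p>0$ on an open interval longer than $2h$.
\item[(iv)] $\psi=\psi_{0,h}$ and $J$ is odd.
\end{itemize}
\end{assumption}

In cases (i)--(iii) these are the original regularity conditions, and in case (iv) the original support condition is dropped. We call an analysis \emph{superior} if its design sensitivity is strictly the larger of the two for all sufficiently small $\tau>0$.

\begin{theorem}[Fogarty, 2025, Theorem 4]\label{thm:main}
In the respective cases of Assumption \ref{as:reg}, the following hold.
\begin{itemize}
\item[(i)] The tilted analysis is superior if $K>0$, and the conventional analysis if $K<0$. If $K=0$, the tilted analysis is superior when
\begin{equation}\label{eq:slice}
\frac{f_0E(\bar A^2\mid Q_1=0)+E(\bar A\bar S^2)-a\{E(\bar S)\}^2}{a^2}>f_0\,\frac{J-1}{J},
\end{equation}
and the conventional analysis when the opposite strict inequality holds. Here $f_0$ is the density of $Q_1$ at zero. Gaussian errors satisfy $K=0$ and \eqref{eq:slice}.
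\item[(ii), (iii)] The tilted analysis is superior if $K\ge0$.
\item[(iv)] The tilted analysis is superior if $K>0$, and the conventional analysis if $K<0$. If $K=0$ and $p$ is bounded and continuous, the same is true with $K$ replaced by the second-order coefficient $K_2$ in \eqref{eq:K2}.
\end{itemize}
\end{theorem}

For the last clause, \citet{fog25} assumes that the required second-order limits exist and does not derive them from conditions on $F_\epsilon$. We derive them from the condition on the density already used for linear scores.

\section{Comparing design sensitivities through an exact identity}

\subsection{Solving the fixed-point equation}\label{sec:identity}

Assumption \ref{as:reg} is in force throughout this section. Equation \eqref{eq:fixed} would be linear in $M$ if the signs of its $n$ terms were known. We use the signs $S_j$, which are correct at $\tau=0$, and record the errors this causes:
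\begin{align}
r_j&=|q_j-\kappa M|-S_j(Q_j+\tau D_j-\kappa M)\qquad(j=1,\dots,n),\label{eq:rj}\\
r_0&=|q_1|-S_1(Q_1+\tau D_1).\nonumber
\end{align}
Let $\bar r=n^{-1}\sum_{j=1}^nr_j$.

\begin{proposition}\label{prop:identity}
Whenever $0<\theta<\eta$,
\begin{equation}\label{eq:identity}
\Delta(\tau)=-\tau d-\kappa E(\bar A\bar S)+E\left(\frac{\kappa^2\bar A\bar S^2+\bar r}{1+\kappa\bar S}\right)-E(r_0).
\end{equation}
\end{proposition}

The denominator $1+\kappa\bar S$ comes from solving the linearized equation. It is symmetric in the errors, so the terms $S_jD_j$ in $M$ cancel exactly in expectation. On the right of \eqref{eq:identity}, $M$ survives only inside the remainders. These vanish unless a score is near zero or a difference of errors is near a kink of $\psi$. As a result, the crude approximation $M\approx\bar A$ is all we need, even at second order.

\subsection{The first- and second-order coefficients}\label{sec:coef}

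At first order, the remainders contribute only through scores that equal zero.

\begin{proposition}\label{prop:first}
As $\tau\downarrow0$, $\Delta(\tau)=(K+L)\tau+o(\tau)$, where
\[
K=-d-\beta E(\bar A\bar S),\qquad L=\beta E(\bar A\1\{Q_1=0\}).
\]
Moreover $L>0$ in cases (ii) and (iii), and $L=0$ in cases (i) and (iv).
\end{proposition}

Cases (i) and (iv) can be handled together by setting $h=\infty$ in case (i). An odd number of terms equal to $\pm h$ cannot sum to less than $h$ in absolute value, so in both cases
\begin{equation}\label{eq:parity}
|Q_j|<h\quad\Longrightarrow\quad|\epsilon_j-\epsilon_\ell|<h\ \text{ for some }\ell\ne j.
\end{equation}
Thus $Q_1$, a continuous nondecreasing function of $\epsilon_1$ taking both signs, has slope at least one wherever $|Q_1|<h$. It therefore has a unique zero $\xi=\xi(\epsilon_2,\dots,\epsilon_n)$. For a function $W$ of the errors, let $W^\circ$ be its value at $\epsilon_1=\xi$, and put
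\[
\langle W\rangle=E\{p(\xi)W^\circ/D_1^\circ\}.
\]
In case (i), $\xi$ is the mean of the control errors and $Q_1=J(\epsilon_1-\xi)$. Changing variables from $\epsilon_1$ to $Q_1$ gives $\langle1\rangle=f_0$ and $\langle\bar A^2\rangle=f_0E(\bar A^2\mid Q_1=0)$, where, as in \citet{fog25}, the density and conditional expectation are the versions continuous at zero.

In case (iv), let $\gamma(x)=E\{p(\epsilon_2+x)\,S_1|_{\epsilon_1=\epsilon_2+x}\}$ and $k=\gamma(h)-\gamma(-h)$. In case (i), put $k=0$.

\begin{proposition}\label{prop:second}
In cases (i) and (iv), if $p$ is bounded and continuous and $K=0$, then $\Delta(\tau)=K_2\tau^2+o(\tau^2)$, where
\begin{equation}\label{eq:K2}
K_2=\beta^2\bigl\{\langle\bar A^2\rangle+E(\bar A\bar S^2)\bigr\}-\frac{d^2}{a}-\frac{\langle D_1(JD_1-1)\rangle}{n}+\frac{J(J-1)}{2n}\,k.
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:gauss}
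For $\psi_{lin}$ and Gaussian errors, $K=0$ and \eqref{eq:slice} holds for every $J\ge2$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:reduce}, it suffices to find the sign of $\Delta(\tau)$ for small $\tau$. Proposition \ref{prop:first} gives (ii) and (iii), and gives (i) and (iv) when $K\ne0$. Proposition \ref{prop:second} completes (iv). For $\psi_{lin}$ we have $D_1=J$, $\beta=J/a$, $d=JE(\bar S)$ and $\langle D_1(JD_1-1)\rangle/n=f_0J(J-1)$. Hence $K_2/J^2$ is the left side of \eqref{eq:slice} minus the right side, and Propositions \ref{prop:second} and \ref{prop:gauss} complete (i).
\end{proof}

\section{Validity of the tilted test}\label{sec:valid}

Return to the setting of \S\ref{sec:two}, with arbitrary centered scores $q_{ij}$ in sets $i=1,\dots,I$ of sizes $n_i$. Let $T_{\Gamma i}=T_i-\kappa_\Gamma|T_i|$ have true mean $\vartheta_i$ and variance $\sigma_i^2$. Let $\tilde\nu_i^2$ be its variance when $g_{ij}=\tilde g_{ij}$, where $\tilde g_{ij}=\Gamma$ if $q_{ij}>0$ and $\tilde g_{ij}=1$ otherwise. Given fixed weights $w_i\ge0$, put $R_i=w_i(\max_jq_{ij}-\min_jq_{ij})$ and $\nu^2=\sum_iw_i^2\tilde\nu_i^2$.

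\begin{theorem}[Fogarty, 2025, Theorem 1]\label{thm:valid}
Assume the sharp null and the sensitivity model at $\Gamma$, and let $n_i\le\tilde N$ for all $i$. Suppose that, as $I\to\infty$,
\[
\frac{\max_iR_i^2}{\sum_iR_i^2}\to0,\qquad
\Bigl\{\sum_iw_i^2\max(\sigma_i^2-\tilde\nu_i^2,0)\Bigr\}^{1/2}=o\Bigl(\Bigl|\sum_iw_i\vartheta_i\Bigr|\Bigr).
\]
Then $\pr\{\sum_iw_iT_{\Gamma i}\ge\Phi^{-1}(1-\alpha)\nu\}\le\alpha+o(1)$ uniformly over $0<\alpha<1/2$, where $\Phi$ is the standard normal distribution function.
\end{theorem}

As in \citet{gas00}, any excess variance is offset by a deficit in the mean. The proof expresses this in one inequality that covers all $\alpha$ at once.

\section{Discussion}\label{sec:discussion}

The new ingredient is the identity \eqref{eq:identity}. It removes the need for a first-order expansion of $M$ and for expansions of absolute values of random quadratics. Integrating over an individual's own error then treats linear and outer-trimmed scores in one step, with no truncation of tails. In the Gaussian case, Jensen's inequality replaces the exact bivariate absolute moments, and integrating along the average of three scores avoids both distributional derivatives and a limiting argument at $J=2$.

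Several other ideas come from \citet{fog25}. They include the reduction to $\Delta$, the split of its derivative into $K$ and $L$, the configurations showing $L>0$, the rescaling near a zero or a kink, and the evaluation of $E(\bar A\bar S^2)$ through Gaussian integration by parts. The equation for $\mu_\Gamma$ in the proof of Lemma \ref{lem:reduce} is an instance of the dual representation of expectiles \citep{bel14}. The function $H$ in \S\ref{app:second}, also used by Fogarty, is standard in $L_1$ regression \citep{kni98}.

Fogarty asks whether the Gaussian conclusion extends to symmetric log-concave errors. Our calculation uses normality, and we do not settle that question.

\appendix
\begin{center}\Large Appendix\end{center}

\section{Proofs for Theorem \ref{thm:main}}

\subsection{Proof of Lemma \ref{lem:reduce}}

The function $c\mapsto\max_g\sum_jg_j(q_j-c)$ is strictly decreasing and vanishes at $c=\mu_\Gamma$. Since $\max_{1\le t\le\Gamma}tx=(\Gamma+1)(x+\kappa_\Gamma|x|)/2$ and $\sum_jq_j=0$, it is a positive multiple of
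\[
\frac{\kappa_\Gamma}{n}\sum_j|q_j-c|-c.
\]
At $\Gamma=\tilde\Gamma_{tilt}$ we have $\kappa_\Gamma=\kappa$. So $M=\mu_\Gamma/\kappa$ is the unique solution of \eqref{eq:fixed}, and $E(\mu_\Gamma)-\theta=\kappa\Delta(\tau)$.

Unless all scores vanish, the displayed expression is strictly increasing in $\Gamma$, and hence so is its root. Also $\mu_\Gamma$ is continuous in $\Gamma$ and bounded by $\max_j|q_j|$. Thus $E(\mu_\Gamma)$ increases strictly and continuously from $E(\mu_1)=0$. It reaches $\theta$ before $\tilde\Gamma_{tilt}$ exactly when $\Delta(\tau)>0$, and at $\tilde\Gamma_{tilt}$ exactly when $\Delta(\tau)=0$. \qed

\subsection{Proof of Proposition \ref{prop:identity}}

Average \eqref{eq:rj} over $j$, use \eqref{eq:fixed}, and collect the terms in $M$:
\[
(1+\kappa\bar S)M=\bar A+\bar r+\frac{\tau}{n}\sum_{\ell=2}^n(S_1-S_\ell)\psi'(\epsilon_1-\epsilon_\ell).
\]
Exchanging $\epsilon_1$ and $\epsilon_\ell$ reverses the sign of the $\ell$th term of the sum and preserves $\bar S$. After division by $1+\kappa\bar S\ge1-\kappa>0$, each such term therefore has mean zero, and
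\[
E(M)=E\left(\frac{\bar A+\bar r}{1+\kappa\bar S}\right)
=a-\kappa E(\bar A\bar S)+E\left(\frac{\kappa^2\bar A\bar S^2+\bar r}{1+\kappa\bar S}\right).
\]
Subtracting $\eta=a+\tau d+E(r_0)$ gives \eqref{eq:identity}. \qed

\subsection{Proof of Proposition \ref{prop:first}}

Below, $C$ denotes a constant that does not depend on $\tau$ or on the errors and may change between appearances.

Under Assumption \ref{as:reg}, the event $\iota<|\epsilon_1-\epsilon_2|<h$ has positive probability, where $\iota=0$ and $h=\infty$ for $\psi_{lin}$. On this event $D_1>0$ and the largest $Q_j$ is positive, so $a>0$ and $\beta>0$. Since $\psi$ is Lipschitz and piecewise linear, $|q_j-Q_j|\le C\tau$ always, and almost surely $q_j=Q_j+\tau D_j$ for all small $\tau$. As $E(Q_1)=0$, it follows that $\theta/\tau\to E(D_1)$ and $\eta\to a$. Hence $0<\theta<\eta$ for small $\tau$, and $\kappa/\tau\to\beta$.

By \eqref{eq:fixed}, $|M-\bar A|\le C\tau+\kappa\bar A+\kappa|M-\bar A|$, so $|M-\bar A|\le C\tau(1+\bar A)$ for small $\tau$. Consequently, for every value of the errors,
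\begin{equation}\label{eq:crude}
|\kappa M-\tau\beta\bar A|\le o(\tau)(1+\bar A),
\end{equation}
where the $o(\tau)$ is not random. In particular $|r_j|\le C\tau(1+\bar A)$ for $j=0,\dots,n$.

Next, $D_j=0$ almost surely on $\{Q_j=0\}$. Indeed, with the other errors fixed, $Q_j$ is nondecreasing in $\epsilon_j$, with slope at least $|D_j|$ outside a finite set. Its zeros form an interval, and in the interior of that interval the slope is zero. It follows that almost surely, for all small $\tau$,
\[
r_0=0,\qquad r_j=\kappa M\,\1\{Q_j=0\}\quad(j=1,\dots,n).
\]
Dividing \eqref{eq:identity} by $\tau$ and applying dominated convergence gives
\begin{equation}\label{eq:slope}
\Delta(\tau)/\tau\to-d-\beta E(\bar A\bar S)+L.
\end{equation}
The expression in braces in \eqref{eq:B} vanishes at $\tau=0$, and by \eqref{eq:fixed} and \eqref{eq:crude} it differs from $\Delta(\tau)$ by $o(\tau)$. So the limit in \eqref{eq:slope} is $B(F_\epsilon)$. Reflecting the errors reverses every $S_j$ and preserves $\bar A$, $D_j$, $\beta$ and $L$. Hence $K=-d-\beta E(\bar A\bar S)$.

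It remains to determine when $L>0$. In cases (i) and (iv), $Q_1=0$ forces $D_1\ge1$ by \eqref{eq:parity}, so $\pr(Q_1=0)=0$ and $L=0$. In cases (ii) and (iii), choose points $x$ and $x\pm\delta$ in the interval where $p>0$, as follows.
\begin{itemize}
\item In case (ii), take $\iota/2<\delta<\iota$. Place $\epsilon_2$ near $x+\delta$, $\epsilon_3$ near $x-\delta$, and the other errors near $x$.
\item In case (iii), take $\delta>h$. Place $\epsilon_1$ near $x$, and $J/2$ of the other errors near each of $x\pm\delta$.
\end{itemize}
Either configuration has positive probability and gives $Q_1=0$ and $\bar A>0$. Thus $L>0$. \qed

\subsection{Proof of Proposition \ref{prop:second}}\label{app:second}

Let $H(t,v)=|t+v|-|t|-v\sgn(t)$. This function is positively homogeneous, and as a function of $t\ne0$ its graph is a triangle of base $|v|$ and height $2|v|$. Thus
\begin{equation}\label{eq:H}
0\le H(t,v)\le2|v|\1\{|t|\le|v|\},\qquad\int H(t,v)\,dt=v^2.
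\end{equation}
Each remainder is the sum of a term for sign changes and a term for kinks:
\begin{equation}\label{eq:split}
r_j=H(Q_j,\,q_j-Q_j-\kappa M)+S_j(q_j-Q_j-\tau D_j).
\end{equation}
The same formula gives $r_0$ on setting $j=1$ and deleting $\kappa M$.

In case (iv) we will use the following fact:
\begin{equation}\label{eq:null}
Q_1\ne0\text{ almost surely when }\epsilon_1\text{ is replaced by }\epsilon_2\pm h.
\end{equation}
To see this, note that by \eqref{eq:parity} a zero requires $|\epsilon_1-\epsilon_\ell|<h$ for some $\ell\ge3$. On that range $Q_1$ is strictly decreasing in $\epsilon_\ell$, so it vanishes for at most one value of $\epsilon_\ell$.

\paragraph{Sign changes.}
Fix $j$, and define $\xi$, $W^\circ$ and $\langle W\rangle_j$ as in \S\ref{sec:coef} with individual $j$ in the role of individual $1$. Thus $\langle W\rangle_j=E\{p(\xi)W^\circ/N\}$, where $N=\sum_{\ell\ne j}\psi'(\xi-\epsilon_\ell)\ge1$. For $\lambda\in\{0,1\}$, let $V=q_j-Q_j-\lambda\kappa M$. Substituting $\epsilon_j=\xi+\tau u$, we claim that
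\begin{equation}\label{eq:cross}
\frac{E\{H(Q_j,V)\}}{\tau^2}
=E\int H\Bigl(\frac{Q_j}{\tau},\frac{V}{\tau}\Bigr)p(\xi+\tau u)\,du
\;\longrightarrow\;\bigl\langle(D_j-\lambda\beta\bar A)^2\bigr\rangle_j .
\end{equation}
By \eqref{eq:null}, almost surely no $\xi-\epsilon_\ell$ is a kink of $\psi$. For fixed $u$ and small $\tau$ we then have $Q_j/\tau=Nu$ and $(q_j-Q_j)/\tau=D_j^\circ$, while $\kappa M/\tau\to\beta\bar A^\circ$ by \eqref{eq:crude}. The integrand therefore tends to $H\{Nu,(D_j-\lambda\beta\bar A)^\circ\}p(\xi)$, which integrates to the claimed limit by \eqref{eq:H}.

For domination, put $\Lambda=1$ in case (iv) and $\Lambda=1+\sum_{\ell\ne j}|\epsilon_\ell|$ in case (i). Then $1+\bar A\le C(\Lambda+|Q_j|)$, because $\psi$ is bounded in case (iv) and $J\epsilon_j=Q_j+\sum_{\ell\ne j}\epsilon_\ell$ in case (i). So $|V|\le C\tau(\Lambda+|Q_j|)$. The integrand vanishes unless $|Q_j|\le|V|$, which for small $\tau$ forces $|Q_j|\le|V|\le C\tau\Lambda$. Since $|Q_j|\ge\min(h,\tau|u|)$ by \eqref{eq:parity}, the integrand is at most $C\Lambda\1\{|u|\le C\Lambda\}$. As $E(\Lambda^2)<\infty$, this proves \eqref{eq:cross}.

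Exchanging individuals $1$ and $j\ge2$ turns $\langle(D_j-\beta\bar A)^2\rangle_j$ into $\langle\{\psi'(\epsilon_1-\epsilon_j)+\beta\bar A\}^2\rangle$. When we sum over $j=1,\dots,n$ the cross terms cancel. Since $\psi'$ takes only the values $0$ and $1$, sign changes contribute
\begin{equation}\label{eq:signtotal}
\beta^2\langle\bar A^2\rangle+\frac{\langle D_1^2+D_1\rangle}{n}-\langle D_1^2\rangle
=\beta^2\langle\bar A^2\rangle-\frac{\langle D_1(JD_1-1)\rangle}{n}
\end{equation}
to the limit of $E(\bar r-r_0)/\tau^2$.

\paragraph{Kinks.}
Let $v(x)=\psi(x+\tau)-\psi(x)-\tau\psi'(x)$. Then $q_j-Q_j-\tau D_j$ equals $\sum_{\ell\ge2}v(\epsilon_1-\epsilon_\ell)$ for $j=1$, and $-v(\epsilon_1-\epsilon_j)$ for $j\ge2$. In case (i), $v=0$. In case (iv), the graph of $v$ consists of two triangles of width $\tau$, with signed areas $\tau^2/2$ at $-h$ and $-\tau^2/2$ at $h$. By \eqref{eq:null} and dominated convergence, $\gamma$ is continuous at $\pm h$. Hence, for $j\ge2$,
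\begin{align*}
E\{S_1v(\epsilon_1-\epsilon_j)\}&=\int\gamma(x)v(x)\,dx=-k\tau^2/2+o(\tau^2),\\
-E\{S_jv(\epsilon_1-\epsilon_j)\}&=-\int\gamma(-x)v(x)\,dx=-k\tau^2/2+o(\tau^2).
\end{align*}
Kinks therefore contribute
\begin{equation}\label{eq:kinktotal}
-\frac{Jk}{n}+\frac{Jk}{2}=\frac{J(J-1)}{2n}\,k
\end{equation}
to the limit of $E(\bar r-r_0)/\tau^2$. The density of $\epsilon_1-\epsilon_2$ is bounded, continuous and even, so we also have $E|v(\epsilon_1-\epsilon_2)|=O(\tau^2)$ and $\theta-\tau E(D_1)=JE\{v(\epsilon_1-\epsilon_2)\}=o(\tau^2)$.

\paragraph{Conclusion.}
Both terms of \eqref{eq:split} have mean absolute value $O(\tau^2)$, so the denominator in \eqref{eq:identity} may be replaced by $1$ at a cost of $O(\tau^3)$. Moreover $\eta=a+\tau d+O(\tau^2)$, whence $\kappa=\beta\tau\{1-\tau d/a+o(\tau)\}$. When $K=0$ we have $E(\bar A\bar S)=-d/\beta$, and \eqref{eq:identity} becomes
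\[
\Delta(\tau)=-\tau^2d^2/a+\tau^2\beta^2E(\bar A\bar S^2)+E(\bar r-r_0)+o(\tau^2).
\]
Inserting \eqref{eq:signtotal} and \eqref{eq:kinktotal} gives \eqref{eq:K2}. \qed

\subsection{Proof of Proposition \ref{prop:gauss}}

By symmetry, $K=0$ and $E(\bar S)=0$. Both sides of \eqref{eq:slice} scale in the same way, so take the errors to be standard normal. Then $\operatorname{var}(Q_1)=nJ$ and $\operatorname{cov}(Q_1,Q_2)=-n$, and hence $a^2=2nJ/\pi$ and $a=2nJf_0$. We must show that
\begin{equation}\label{eq:goal}
f_0E(\bar A^2\mid Q_1=0)+E(\bar A\bar S^2)>(2/\pi)f_0(J+1)(J-1).
\end{equation}

For $\ell\ge2$ we have $Q_\ell=ne_\ell-Q_1/J$, where $e_\ell=\epsilon_\ell-\xi$ are the residuals of the controls about their mean. These residuals are independent of $Q_1$, with variance $(J-1)/J$ and pairwise correlation $-1/(J-1)$. Given $Q_1=0$ we have $\bar A=\sum_{\ell\ge2}|e_\ell|$, so by Jensen's inequality
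\begin{equation}\label{eq:jensen}
E(\bar A^2\mid Q_1=0)\ge(JE|e_2|)^2=(2/\pi)J(J-1).
\end{equation}
For a centered normal pair with correlation $\rho$, the product of the signs has mean $(2/\pi)\arcsin\rho$ \citep{she99}. Thus $E(S_2S_3\mid Q_1=0)=-2\omega/\pi$, where $\omega=\arcsin\{1/(J-1)\}$.

For the second term of \eqref{eq:goal}, exchangeability gives
\[
n^2E(\bar A\bar S^2)=E\Bigl\{|Q_1|\Bigl(\sum_jS_j\Bigr)^2\Bigr\}=na+2JE(Q_1S_2)+J(J-1)E(WS_1S_2S_3),
\]
where $W=(Q_1+Q_2+Q_3)/3$. Since $\sum_jQ_j=0$, we have $JE(Q_1S_2)=-a$. The variable $W$ has variance $s^2=n(J-2)/3$. It is uncorrelated with, and so independent of, the differences $U_j=Q_j-W$ for $j\le3$.

Suppose $J\ge3$, and let $\phi$ be the density of $W$. Given the $U_j$, the product $S_1S_2S_3$ is a step function of $W$ with three jumps, the one at $-U_1$ being $2\sgn(U_2-U_1)\sgn(U_3-U_1)$. Integrating by parts with $w\phi(w)=-s^2\phi'(w)$ gives
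\begin{align*}
E(WS_1S_2S_3)&=6s^2E\{\phi(-U_1)\sgn(U_2-U_1)\sgn(U_3-U_1)\}\\
&=6s^2f_0E(S_2S_3\mid Q_1=0)=-\frac{2a(J-2)\omega}{\pi J}.
\end{align*}
The final expression is also correct for $J=2$, where $W=0$. Therefore
\[
E(\bar A\bar S^2)=\frac{a(J-1)}{\pi n^2}\{\pi-2(J-2)\omega\}.
\]
Now $(J-2)\omega\le(1-2/J)^{1/2}\le1-1/J$. This is trivial for $J=2$, and for $J\ge3$ it follows from $\omega\le\tan\omega=\{J(J-2)\}^{-1/2}$. Since $\pi>3$, the quantity in braces exceeds $1+1/J=n/J$, so
\[
E(\bar A\bar S^2)>\frac{a(J-1)}{\pi nJ}=(2/\pi)f_0(J-1).
\]
Adding $f_0$ times \eqref{eq:jensen} yields \eqref{eq:goal}. \qed

\section{Proof of Theorem \ref{thm:valid}}

The tilted score $q_{ij}-\kappa_\Gamma|q_{ij}|$ equals $(1+\kappa_\Gamma)q_{ij}/\tilde g_{ij}$. Since $g_{ij}q_{ij}/\tilde g_{ij}\le q_{ij}$ and $\sum_jq_{ij}=0$, we have $\vartheta_i\le0$. Put $m=-\sum_iw_i\vartheta_i\ge0$ and $\sigma^2=\sum_iw_i^2\sigma_i^2$.

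The range of $w_iT_{\Gamma i}$ lies between $(1-\kappa_\Gamma)R_i$ and $2R_i$, and each of its extreme values has probability at least $1/(\Gamma\tilde N)$. Hence $w_i\sigma_i\ge(1-\kappa_\Gamma)R_i/(\Gamma\tilde N)$, and the first hypothesis gives $\max_iR_i/\sigma\to0$. The Berry--Esseen theorem states that, for independent centered $X_i$ with total variance $\sigma^2$, the distribution function of $\sum_iX_i/\sigma$ is uniformly within $6\sum_iE|X_i|^3/\sigma^3$ of $\Phi$ \citep[\S XVI.5]{fel71}. For $X_i=w_i(T_{\Gamma i}-\vartheta_i)$, this bound is at most $12\max_iR_i/\sigma$.

The second hypothesis gives $\sigma\le\nu+\delta m$ for some positive $\delta\to0$. With $z=\Phi^{-1}(1-\alpha)>0$, it follows that $z\nu+m\ge\min(z,1/\delta)\,\sigma$. Therefore
\[
\pr\Bigl(\sum_iw_iT_{\Gamma i}\ge z\nu\Bigr)
=\pr\Bigl(\sum_iX_i\ge z\nu+m\Bigr)
\le\alpha+\{1-\Phi(1/\delta)\}+\frac{12\max_iR_i}{\sigma}.
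\]
The last two terms tend to zero and do not depend on $\alpha$. \qed

\end{document}
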